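# Variable-at-a-time Sampling of Log-concave Targets under an Averaged Cross-ratio Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Updating one variable at a time is expected to work well when the components of the target are weakly dependent. We determine how much dependence can be tolerated when it is measured by $K$, the largest mutual information between the first $t$ and the last $d-t$ components. Bounding $K$ is an averaged form of the cross-ratio condition of Neath and Jones (2009). We consider smooth log-concave targets on $\mathbb R^d$ whose full conditionals have uniformly bounded condition number. For fixed $K>0$, the worst-case relaxation time of the random scan Gibbs sampler is
$$\exp\left\{\left(\sqrt{8K}+o(1)\right)\sqrt{\log d}\right\}$$
sweeps. If $K$ grows with $d$, the worst case is $d^{o(1)}$ sweeps if and only if $K=o(\log d)$. The upper bounds extend to Metropolis-Hastings updates whose conditional spectral gaps are bounded below. For Gaussian targets, we show that the deterministic scan Gibbs sampler has the same threshold.

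# 1 Introduction

Let $\pi\propto e^{-V}$ be a probability density on $\mathsf X=\mathbb R^{b_1}\times\cdots\times\mathbb R^{b_d}$, where $d\ge2$, and let $b=b_1+\cdots+b_d$. A variable-at-a-time sampler changes one of the $d$ components in each step, by a Gibbs or Metropolis-Hastings move. The component is either chosen at random (*simple mixing*, or random scan) or taken in a fixed cyclic order (*composition*). We call $d$ such steps a sweep. The usual advice is to prefer these samplers when dependence among the components is weak. For large $d$, this leaves open how dependence should be measured and how much of it is too much.

Write $x_{[t]}=(x_1,\ldots,x_t)$ and $x^{[t+1]}=(x_{t+1},\ldots,x_d)$, and let $x_{(-i)}$ be $x$ without its $i$th component. Neath and Jones (2009) measure dependence by the cross-ratios
$$R_t(x,y)=\frac{\pi(x)\,\pi(y)}{\pi(x_{[t]},y^{[t+1]})\,\pi(y_{[t]},x^{[t+1]})}$$
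at the cuts $t$ of the ordering. They assume
$$R_t(x,y)\ge\varepsilon\quad\text{for all }x,y,t, \tag{1}$$
together with a condition on the proposals, and prove that the component-wise independence sampler is uniformly ergodic. Condition (1) requires neither a Markov structure nor a rate of decay of correlations. However, the resulting minorization constant is exponentially small in $d$, and (1) fails for every Gaussian target with dependent components.

We require the cross-ratio to be controlled only on average. Let $D$ denote relative entropy, let $X\sim\pi$, and let $\pi^t$ be the product of the laws of $X_{[t]}$ and $X^{[t+1]}$. The mutual information across cut $t$ is
$$\mathcal I_t=\mathcal I(X_{[t]};X^{[t+1]})=D(\pi\,\|\,\pi^t).$$
If $Y$ is an independent copy of $X$, then
$$E\log R_t(X,Y)=2D(\pi\,\|\,\pi^t)+2D(\pi^t\,\|\,\pi)\ge2\,\mathcal I_t . \tag{2}$$
Our assumptions are the following, where $\nabla^2_{ii}V$ is the $i$th diagonal block of the Hessian.

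* **(A1)** $V$ is convex and $C^\infty$, and there are $\kappa\ge1$ and $\lambda_1,\ldots,\lambda_d>0$ such that $\lambda_iI\preceq\nabla^2_{ii}V(x)\preceq\kappa\lambda_iI$ for all $i$ and $x$.
* **(A2)** $\mathcal I_t\le K$ for $t=1,\ldots,d-1$.

The curvature bounds in (A1) concern only the full conditionals. They do not imply that $V$ is strongly convex, as $V(x)=(x_1-x_2)^2+(1+x_1^2)^{1/2}$ shows. Condition (1) also bounds $R_t$ above by $1/\varepsilon$, so by (2) it implies (A2) with $K=\frac12\log(1/\varepsilon)$.

Let $E_i$ denote conditional expectation given $X_{(-i)}$, and let $T(\pi)$ be the least constant such that
$$\operatorname{Var}_\pi f\le T(\pi)\,\mathcal E(f)\quad\text{for all }f\in L^2(\pi),\qquad \mathcal E(f)=\sum_{i=1}^dE(f-E_if)^2 .$$
The random scan Gibbs sampler with equal selection probabilities has spectral gap $1/(dT(\pi))$. Thus $T(\pi)$ is its relaxation time in sweeps.

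Our main result identifies the largest possible $T(\pi)$ under (A1) and (A2). For scalar components and fixed $\kappa$ and $K>0$,
$$\sup_\pi T(\pi)=\exp\left\{\left(\sqrt{8K}+o(1)\right)\sqrt{\log d}\right\}. \tag{3}$$
So bounded information across cuts guarantees relaxation in $d^{1+o(1)}$ single updates, but not in $O(d)$ updates. The first guarantee holds for growing $K$ precisely when $K=o(\log d)$.

The closest earlier results are of three kinds. First, for discrete spin systems, Berger et al. (2005) bound the relaxation time by $d\,e^{O(\xi)}$ sweeps on graphs of cut-width $\xi$, and Chen (2023) gives polynomial bounds in terms of treewidth. Dimension-free bounds are available under weak or decaying interactions (Caputo et al., 2015; Henderson and Menz, 2014). These results rest on pointwise control of the interactions.

Second, for strongly log-concave targets, Ascolani et al. (2024) bound the relaxation time, and also the rate of entropy decay, by a global condition number; see also Power (2026). Gaussian rates can be written as eigenvalues (Roberts and Sahu, 1997). These results do not say how the condition number or the eigenvalues are constrained by dependence across cuts.

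Third, for *stationary Gaussian* sequences, the information between past and future is given by Szegő's strong limit theorem (Szegő, 1952; Ibragimov and Rozanov, 1978). Cauchy-Schwarz applied to the Fourier coefficients of the log spectral density then produces the exponent in (3). This classical calculation supplies our extremal example. Our contribution is to show that, to leading order in the exponent, no target satisfying (A1) and (A2) is worse, whether or not it is stationary or Gaussian.

All our bounds are in $L^2(\pi)$, and we do not claim uniform ergodicity. Composition is treated only for Gaussian targets; see Kwon et al. (2026) for general relations between the spectral gaps of the two scans.

Section 2 treats simple mixing and Section 3 treats composition. Section 4 contains two examples, one of them a logit-normal mixed model with dependent random effects. The proof of one lemma is deferred to Appendix A.

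# 2 Convergence rates under simple mixing

Throughout, $C$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $s_1(\cdot)\ge s_2(\cdot)\ge\cdots$ are the singular values.

## 2.1 Basic technique: Poincaré inequalities

The Poincaré constant $C_P(\pi)$ is the least number such that $\operatorname{Var}_\pi f\le C_P(\pi)E|\nabla f|^2$ for all locally Lipschitz $f$. We use three known facts, in which $h$ denotes differential entropy.

* **(F1)** Linear images of log-concave laws are log-concave. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ (Lovász and Vempala, 2007), so it has $h\ge\frac12\log v$. Every real variable with variance $v$ has $h\le\frac12\log(18v)$, by comparison with a Gaussian.
* **(F2)** If $\nabla^2V\succeq\lambda I$ with $\lambda>0$, then $C_P(\pi)\le1/\lambda$ (Brascamp and Lieb, 1976).
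* **(F3)** A log-concave law on $\mathbb R^n$ with covariance matrix $\Sigma$ has Poincaré constant at most $C\log(n+1)\|\Sigma\|$ (Klartag, 2023).

We first pass from gradients to Gibbs updates. The proof uses Hörmander's $L^2$ method, as in Barthe and Cordero-Erausquin (2013). For strongly convex $V$, the resulting bound is essentially the variance form of the theorem of Ascolani et al. (2024).

**Proposition 1.** *Let $V$ be $C^\infty$, and let $M(x)$ be the block-diagonal part of $\nabla^2V(x)$. If $\kappa>0$ and $M(x)\preceq\nabla^2V(x)+\kappa I$ for all $x$, then $T(\pi)\le1+\kappa C_P(\pi)$.*

*Proof.* For $u\in C_c^\infty(\mathsf X)$ put
$$g_i=-\Delta_iu+\langle\nabla_iV,\nabla_iu\rangle,\qquad g=\sum_ig_i ,$$
where the subscript $i$ indicates derivatives in $x_i$. Integration by parts gives $E_ig_i=0$ and the Bochner identities
$$Eg_i^2=E\|\nabla^2_{ii}u\|_F^2+E\langle\nabla_iu,\nabla_{ii}^2V\,\nabla_iu\rangle,\qquad
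Eg^2=E\|\nabla^2u\|_F^2+E\langle\nabla u,\nabla^2V\,\nabla u\rangle .$$
Hence $\sum_iEg_i^2\le Eg^2+\kappa E|\nabla u|^2$. Also,
$$E|\nabla u|^2=E[g(u-Eu)]\le(Eg^2)^{1/2}(C_PE|\nabla u|^2)^{1/2},$$
so $E|\nabla u|^2\le C_PEg^2$. For any $f\in L^2(\pi)$ it follows that
$$E[fg]=\sum_iE[(f-E_if)g_i]\le\left\{(1+\kappa C_P)\,\mathcal E(f)\,Eg^2\right\}^{1/2}.$$

It remains to check that the functions $g$ are dense among the mean-zero functions in $L^2(\pi)$. If $k\in L^2(\pi)$ is orthogonal to all of them, then by elliptic regularity $k$ is smooth and $\Delta k=\langle\nabla V,\nabla k\rangle$. Multiplying by $\chi^2k$ and integrating gives $E[\chi^2|\nabla k|^2]\le4E[k^2|\nabla\chi|^2]$ for $\chi\in C_c^\infty$. Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $k$ is constant. □

## 2.2 General covariance matrices

By (F3), we now need to bound the largest eigenvalue of the covariance matrix in terms of what can be seen across cuts.

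Let $\Sigma$ be any positive definite covariance matrix on $\mathsf X$. Let $\rho_1(t)\ge\rho_2(t)\ge\cdots$ be the canonical correlations between $X_{[t]}$ and $X^{[t+1]}$, padded with zeros, and put $\theta_j(t)=\operatorname{artanh}\rho_j(t)$. For $\ell>0$ define
$$\Psi_\ell(\theta)=\sup\Big\{\sum_j\theta_js_j:\ 4\ge s_1\ge s_2\ge\cdots\ge0,\ \ \sum_js_j\le\ell/2,\ \ \sum_js_j^2\le\ell\Big\}.$$

**Theorem 1.** *Let $0<\eta\le1$ and $\ell=\log(4d/\eta)$. For both $G=\Sigma$ and $G=\Sigma^{-1}$,*
$$\log\|G\|\le\max_i\log\|G_{ii}\|+2(1+\eta)\max_t\Psi_\ell(\theta(t)).$$

*Proof.* Let $L=\log\Sigma$. Let $L^t$ be the corner of $L$ with rows in blocks $1,\ldots,t$ and columns in blocks $t+1,\ldots,d$.

*Step 1: the corners of $L$.* We use the exponential metric increasing property (Bhatia, 2003). It states that, for positive definite $P,P'$ and every unitarily invariant norm,
$$|||\log P-\log P'|||\le|||\log(P^{-1/2}P'P^{-1/2})|||.$$
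Let $J$ act as the identity on the first $t$ blocks and as minus the identity on the others. Take $P=\Sigma$ and $P'=J\Sigma J$.

The matrix on the left is $L-JLJ$. Its nonzero singular values are the numbers $2s_j(L^t)$, each repeated twice. The eigenvalues of $P^{-1}P'$ are unchanged by separate linear changes of variable on the two sides of the cut. In canonical coordinates they are $e^{\pm2\theta_j(t)}$ and ones. Applying the inequality to the Ky Fan norms gives
$$\sum_{j\le k}s_j(L^t)\le\sum_{j\le k}\theta_j(t)\quad\text{for every }k .$$
By von Neumann's trace inequality and summation by parts, any matrix $H$ of the same shape as $L^t$ satisfies
$$|\operatorname{tr}(H^TL^t)|\le\sum_j\theta_j(t)\,s_j(H). \tag{4}$$

*Step 2: averaging over cuts.* Fix a unit vector $v=(v_1,\ldots,v_d)$ and put $p_i=|v_i|^2$. Lay out intervals of lengths $p_1,\ldots,p_d$ in order on the line, separated by gaps of length $\eta/d$. Let $\tau_1<\cdots<\tau_d$ be their midpoints, so that $\tau_d-\tau_1\le1+\eta$. Define $H^t$ by its blocks,
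$$H^t_{ik}=\frac{v_iv_k^T}{\tau_k-\tau_i},\qquad i\le t<k .$$
Since the increments $\tau_{t+1}-\tau_t$ for $i\le t<k$ sum to $\tau_k-\tau_i$,
$$\sum_{i<k}v_i^TL_{ik}v_k=\sum_{t=1}^{d-1}(\tau_{t+1}-\tau_t)\operatorname{tr}\big((H^t)^TL^t\big). \tag{5}$$

*Step 3: the singular values of $H^t$.* Measure distances from the middle of the $t$th gap. Let $x_i$ be the distance to $\tau_i$ for $i\le t$, and $y_k$ the distance to $\tau_k$ for $k>t$. Every point of every interval is at a distance between $\eta/(2d)$ and $2$. Below we bound the value of a convex function at a midpoint by its average.

First,
$$\sum_js_j(H^t)^2=\sum_{i\le t<k}\frac{p_ip_k}{(x_i+y_k)^2}\le\int_{\eta/(2d)}^2\int_0^\infty\frac{dy\,dx}{(x+y)^2}=\ell .$$

Second, $H^t=\int_0^\infty a(z)c(z)^T\,dz$, where $a(z)=(v_ie^{-zx_i})_{i\le t}$ and $c(z)=(v_ke^{-zy_k})_{k>t}$. We have
$$\int_0^\infty|a(z)|^2\,dz=\sum_{i\le t}\frac{p_i}{2x_i}\le\frac\ell2,$$
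and likewise for $c$. Cauchy-Schwarz gives $\sum_js_j(H^t)\le\ell/2$.

Third, take any vectors $a$ and $c$. Let $\alpha$ be the step function of distance that equals $|a_i|/\sqrt{p_i}$ on the $i$th interval, for $i\le t$ with $p_i>0$, and vanishes elsewhere. Define $\gamma$ from $c$ in the same way. Hilbert's integral inequality gives
$$|a^TH^tc|\le\int_0^\infty\!\!\int_0^\infty\frac{\alpha(x)\gamma(y)}{x+y}\,dx\,dy\le4|a||c| .$$
So $s_1(H^t)\le4$.

*Step 4: conclusion.* By (4), (5) and Step 3,
$$\Big|v^TLv-\sum_iv_i^TL_{ii}v_i\Big|\le2(1+\eta)\max_t\Psi_\ell(\theta(t)).$$
Now $\log G=\pm L$. For a unit vector $e$ supported on block $i$, Jensen's inequality gives $e^T(\log G)e\le\log(e^TGe)\le\log\|G_{ii}\|$. Taking $v$ to be a leading eigenvector of $G$ finishes the proof. □

## 2.3 Log-concave targets

For a Gaussian, $\mathcal I_t=\sum_j\log\cosh\theta_j(t)$. This is close to $\frac12\sum_j\theta_j(t)^2$ when the correlations are small. Part (b) of the next lemma says that, under any log-concave law, many weak correlations cost asymptotically at least this much information.

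**Lemma 1.** *Consider pairs of random vectors with a joint log-concave density and mutual information at most $K$. Let $\rho_j=\tanh\theta_j$ be their canonical correlations.*

*(a) $\sum_j\theta_j^2\le Ce^{4K}$.*

*(b) Fix $K$. Let $r\le N$ tend to infinity with $(\log N)/\sqrt r\to0$. Then, uniformly over all such pairs in all dimensions,*
$$\sum_{r<j\le N}\theta_j^2\le2K+o(1).$$

*(c) There is an integer $r_0\ge0$ such that $\sum_{j\le r_0}\theta_j\le CK$, and $\theta_j\le C(K/j)^{1/4}$ for all $j>r_0$.*

*Proof.* See Appendix A. □

**Theorem 2.** *Suppose (A1) and (A2) hold.*

*(i) There is a sequence $\epsilon_K(d)$, depending only on $K$ and $d$ and tending to zero as $d\to\infty$ for each fixed $K$, such that*
$$T(\pi)\le\kappa\,(\log b)\exp\left\{\left(\sqrt{8K}+\epsilon_K(d)\right)\sqrt{\log d}\right\}.$$

*(ii) For all $K$ and $d$,*
$$T(\pi)\le C\kappa\,(\log b)\exp\left\{C\left(K+K^{1/4}(\log d)^{3/4}\right)\right\}.$$

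*Proof.* Rescaling a component changes neither $T(\pi)$ nor the $\mathcal I_t$, so assume that every $\lambda_i=1$. Then $M\preceq\kappa I\preceq\nabla^2V+\kappa I$. With $\Sigma=\operatorname{Cov}(X)$, Proposition 1 and (F3) give
$$T(\pi)\le1+C\kappa(\log b)\|\Sigma\| .$$

We next bound the diagonal blocks of $\Sigma$. With $\mathcal I_0=\mathcal I_d=0$, the chain rule gives
$$\mathcal I(X_i;X_{(-i)})=\mathcal I(X_i;X_{[i-1]})+\mathcal I(X_i;X^{[i+1]}\mid X_{[i-1]})\le\mathcal I_{i-1}+\mathcal I_i\le2K. \tag{6}$$
Let $Z=\langle e,X_i\rangle$ with $|e|=1$. By (F2), $\operatorname{Var}(Z\mid X_{(-i)})\le1$. Hence, by (F1),
$$2K\ge h(Z)-h(Z\mid X_{(-i)})\ge\tfrac12\log(\operatorname{Var}Z/18).$$
Thus $\|\Sigma_{ii}\|\le18e^{4K}$, and Theorem 1 yields
$$T(\pi)\le C\kappa(\log b)\exp\Big\{4K+2(1+\eta)\max_t\Psi_\ell(\theta(t))\Big\}. \tag{7}$$

For (i), take $\eta=1/\log(3d)$, so that $\ell/\log d\to1$. Put $r=\lceil\sqrt\ell\,\rceil$ and $N=\lceil\ell^2\rceil$. Any sequence $(s_j)$ allowed in the definition of $\Psi_\ell$ satisfies
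$$\sum_{j\le r}s_j^2\le16r,\qquad\sum_{j>N}s_j^2\le s_N\sum_js_j\le\frac{\ell^2}{4N}\le\frac14 .$$
Apply Cauchy-Schwarz separately to the ranges $j\le r$, $r<j\le N$ and $j>N$. Parts (a) and (b) of Lemma 1 give, uniformly in $t$ and $\pi$,
$$\Psi_\ell(\theta(t))\le Ce^{2K}\sqrt r+\sqrt{(2K+o(1))\ell}+Ce^{2K}=\big(\sqrt{2K}+o(1)\big)\sqrt{\log d}.$$
Substitution in (7) proves (i).

For (ii), take $\eta=1$. By Lemma 1(c),
$$\sum_j\theta_js_j\le CK+CK^{1/4}\Big(4\sum_{j\le\ell}j^{-1/4}+\ell^{-1/4}\sum_{j>\ell}s_j\Big)\le C\big(K+K^{1/4}\ell^{3/4}\big).$$
Since $\ell=\log(4d)\le3\log d$, the claim follows from (7). □

*Remark* 1. The quantity $T(\pi)$ does not depend on how the components are numbered. It is therefore enough that (A2) hold in some ordering, which the user need not know.

## 2.4 Sharpness

For a $\pi$-reversible kernel $P$, write
$$\operatorname{Gap}(P)=\inf_f\frac{E[f(f-Pf)]}{\operatorname{Var}_\pi f}.$$

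**Theorem 3.** *If $0<K\le(\log d)/32$, there is a Gaussian target on $\mathbb R^d$ that satisfies (A1) with $\kappa=1$, satisfies (A2), and has*
$$T(\pi)\ge\tfrac1{50}\,e^{\sqrt{8K\log d}} .$$
*For this target, every Metropolis-Hastings simple mixing sampler has gap at most $100\,d^{-1}e^{-\sqrt{8K\log d}}$, whatever its proposals and its state-independent selection probabilities.*

*Proof.* Let $H_d=\sum_{k=1}^d1/k\ge\log d$ and $a=(2K/H_d)^{1/2}\le1/4$. Let $(X_i)_{i\in\mathbb Z}$ be the centered stationary Gaussian sequence with spectral density
$$\varphi(z)=\Big|\exp\Big(a\sum_{k=1}^d z^k/k\Big)\Big|^2$$
with respect to the uniform probability measure on the unit circle. Let $\pi$ be the law of $(X_1,\ldots,X_d)$. Its Hessian is constant, so (A1) holds with $\kappa=1$.

Let $\delta_n$ be the determinant of the covariance matrix of $n$ consecutive terms. The Fourier coefficients of $\log\varphi$ are $c_{\pm k}=a/k$ for $1\le k\le d$, and zero otherwise. Szegő's strong limit theorem gives
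$$\delta_n\to\exp\Big(\sum_{k\ge1}kc_k^2\Big)=e^{2K}.$$
The information between two adjacent stretches of length $n$ is $\frac12\log(\delta_n^2/\delta_{2n})$. It is at least every $\mathcal I_t$ once $n\ge d$, and it tends to $K$. This proves (A2).

The Taylor coefficients of $\exp(a\sum_{k\le d}z^k/k)$ are nonnegative and at most those of $(1-z)^{-1/4}$. By Parseval's identity,
$$\operatorname{Var}X_i\le\Gamma(1/2)/\Gamma(3/4)^2<2 .$$

Put $S=X_1+\cdots+X_d$. The arc $\{e^{\mathrm i\omega}:|\omega|\le1/d\}$ has measure at least $1/(4d)$. On it, $|1+z+\cdots+z^{d-1}|\ge d/2$ and
$$\log\varphi\ge2aH_d-a\omega^2\sum_{k=1}^dk\ge\sqrt{8K\log d}-\tfrac14 .$$
Hence $\operatorname{Var}S\ge d\,e^{\sqrt{8K\log d}}/25$, while $\mathcal E(S)\le2d$. This gives the bound on $T(\pi)$.

Finally, a stationary move $X\to X'$ that changes only component $i$ has $\frac12E(X_i'-X_i)^2\le2\operatorname{Var}X_i\le4$. So $E[S(S-PS)]\le4$ for any mixture $P$ of such moves, and the last assertion follows. □

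**Corollary 1.** *Fix $\kappa\ge1$. Let $T^*(d,K)$ be the supremum of $T(\pi)$ over targets with $d$ scalar components that satisfy (A1) and (A2). For fixed $K>0$,*
$$\lim_{d\to\infty}\frac{\log T^*(d,K)}{\sqrt{\log d}}=\sqrt{8K}.$$
*For a sequence $K_d\ge0$, we have $T^*(d,K_d)=d^{o(1)}$ if and only if $K_d=o(\log d)$.*

*Proof.* The limit follows from Theorems 2(i) and 3. Sufficiency of $K_d=o(\log d)$ follows from Theorem 2(ii) and $T^*\ge1$. If $K_d\ge c\log d$ along a subsequence, with $c>0$, apply Theorem 3 with $K=\min\{c,1/32\}\log d$. □

*Remark* 2. The targets in Theorem 3 do not satisfy (1). Sharpness is asserted only for the averaged condition.

## 2.5 Metropolis-Hastings updates

Let $P_i$ be a Metropolis-Hastings update of component $i$, and let $P_{mix}=d^{-1}\sum_iP_i$.

**Corollary 2.** *Suppose that for every $i$ and $x_{(-i)}$ the kernel $P_i$ has gap at least $\delta>0$ for the full conditional $\pi(\cdot\mid x_{(-i)})$. Then $\operatorname{Gap}(P_{mix})\ge\delta/(dT(\pi))$. Under (A1) and (A2), for each $g\in L^2(\pi)$ the ergodic averages of the stationary chain satisfy*
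$$\sqrt n\,(\bar g_n-E_\pi g)\xrightarrow{d}\mathrm N(0,\sigma_g^2),\qquad\sigma_g^2\le\frac{2d\,T(\pi)}{\delta}\operatorname{Var}_\pi g ,$$
*where $T(\pi)$ is bounded by Theorem 2.*

*Proof.* Conditioning on $X_{(-i)}$ gives $E[f(f-P_if)]\ge\delta E(f-E_if)^2$. Averaging over $i$ proves the first claim. The central limit theorem is that of Kipnis and Varadhan (1986), and the spectral formula for $\sigma_g^2$ gives $\sigma_g^2\le2\operatorname{Var}_\pi g/\operatorname{Gap}(P_{mix})$. □

*Remark* 3. Two standard proposals meet the hypothesis. For a state-independent proposal $p_i$, it suffices that $p_i(\cdot)\ge\delta\,\pi(\cdot\mid x_{(-i)})$ for all $x_{(-i)}$, since the kernel then dominates $\delta$ times the full conditional. Under (A1), a random walk proposal with $\mathrm N(0,(2\kappa\lambda_ib_i)^{-1}I)$ increments has gap at least $3\times10^{-5}/(\kappa b_i)$ (Andrieu et al., 2024, Theorem 1).

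# 3 Composition

For Gaussian targets the constants are explicit, and Theorem 1 also controls the deterministic scan. Let $P_{comp}$ be one Gibbs sweep in any fixed order, and let $\|P_{comp}\|$ be its norm on the mean-zero functions in $L^2(\pi)$.

**Theorem 4.** *Let $\pi$ be Gaussian and satisfy (A2), and put $B=16K+\sqrt{32K\log(4d)}$. Change variables within each component so that the precision matrix $Q=\Sigma^{-1}$ has $Q_{ii}=I$. Then*
$$\|\Sigma\|\le e^{4K+B},\qquad\|Q\|\le e^B,\qquad\|P_{comp}\|^2\le1-\frac{e^{-4K-3B}}{(2+\log_2d)^2}.$$

*Proof.* Fix a cut and put $k_j=\log\cosh\theta_j$, so that $\sum_jk_j\le K$. Since
$$\theta_j=k_j+\log\Big(1+\sqrt{1-e^{-2k_j}}\Big)\le k_j+\sqrt{2k_j},$$
we have $\Psi_\ell(\theta)\le4K+\sqrt{2K\ell}$.

For a unit vector $e$, the variable $\langle e,X_i\rangle$ has conditional variance one given $X_{(-i)}$. Its information with $X_{(-i)}$ is therefore $\frac12\log\operatorname{Var}\langle e,X_i\rangle$, and (6) gives $\|\Sigma_{ii}\|\le e^{4K}$. Theorem 1 with $\eta=1$ proves the first two bounds.

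For the third, renumber the components in the order of the scan. Consecutive states of the stationary chain are jointly Gaussian, so their maximal correlation is attained by linear functions (Kolmogorov and Rozanov, 1960). An operator and its adjoint have the same norm. It thus suffices to apply $E_1,\ldots,E_d$ in turn to $f=y^TQX$, with $X$ centered.

Step $i$ subtracts a vector $r_i$ from $y_i$ and reduces the variance by $|r_i|^2$, where
$$r_i=(Qy)_i-\sum_{j<i}Q_{ij}r_j .$$
So $Qy=(I+\Lambda)r$, where $\Lambda$ is the strictly lower block-triangular part of $Q$. Repeated bisection writes $\Lambda$ as a sum of $\lceil\log_2d\rceil$ matrices. Each is made of submatrices of $Q$ on disjoint rows and columns, and so has norm at most $\|Q\|$. This is the usual triangular truncation estimate for Gauss-Seidel iteration (Oswald, 1994). Therefore
$$\operatorname{Var}f=\langle Qy,\Sigma Qy\rangle\le\|\Sigma\|\,(1+\lceil\log_2d\rceil\|Q\|)^2\,|r|^2\le e^{4K+3B}(2+\log_2d)^2|r|^2 .$$
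The sweep reduces the variance by $|r|^2$, which proves the claim. □

**Corollary 3.** *Over Gaussian targets satisfying (A2) with $K=K_d$, the worst-case number of sweeps $n$ needed to make $\|P_{comp}^n\|\le1/2$ is $d^{o(1)}$ if and only if $K_d=o(\log d)$.*

*Proof.* Sufficiency follows from Theorem 4. For necessity, let $f_0=f$ and $f_i=E_if_{i-1}$. The two terms in
$$f-f_i=E_i(f-f_{i-1})+(f-E_if)$$
are orthogonal. By induction, $E(f-P_{comp}f)^2\le\mathcal E(f)$ for any order of the scan. It follows that $\|P_{comp}^n\|\ge1-n/\sqrt{T(\pi)}$. Now apply Theorem 3 as in Corollary 1. □

# 4 Examples

## 4.1 Convex interactions of arbitrary range

Suppose the components are scalar, (A1) holds, and $|\partial_i\partial_jV|\le J_{ij}$ for $i<j$. Integrating the mixed derivatives gives
$$|\log R_t(x,y)|\le\sum_{i\le t<j}J_{ij}|x_i-y_i||x_j-y_j| .$$
By (2) and Cauchy-Schwarz, (A2) holds with
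$$K=\max_t\sum_{i\le t<j}J_{ij}\sqrt{\operatorname{Var}X_i\operatorname{Var}X_j}.$$
If $\kappa$ is bounded and this quantity is $o(\log d)$, the random scan sampler with the random walk proposals of Remark 3 has relaxation time $d^{1+o(1)}$ single updates. Apart from derivative bounds, only the one-dimensional variances need to be controlled. The interactions need not be small, and $V$ need not be strongly convex.

## 4.2 A logit-normal model with dependent random effects

Neath and Jones (2009) study a mixed model in which, given random effects $U=u$, the responses $Y_{ij}$, $j=1,\ldots,m_i$, are independent Bernoulli variables with logits $\beta x_{ij}+u_i$. Their random effects are independent, so the conditional law of $U$ given the data is a product.

Suppose instead that $U=(U_1,\ldots,U_d)$ is a nondegenerate Gaussian vector whose law satisfies (A2). Let $\sigma_i^2=\operatorname{Var}(U_i\mid U_{(-i)})$, and let $\pi$ be the conditional law of $U$ given the data.

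In the variables $u_i/\sigma_i$, the Hessian of $-\log\pi$ is $Q+W(u)$. Here $Q$ is the precision matrix of the rescaled random effects, which has unit diagonal, and $W(u)$ is diagonal with entries in $[0,m_i\sigma_i^2/4]$. The hypothesis of Proposition 1 holds with constant one. By (F2) and Theorem 4, $C_P(\pi)\le\|Q^{-1}\|\le e^{4K+B}$. Hence, for every $\beta$ and every data set,
$$T(\pi)\le1+\exp\left\{20K+\sqrt{32K\log(4d)}\right\}.$$
The full conditionals satisfy (A1) with $\kappa=1+\max_im_i\sigma_i^2/4$. Corollary 2 and Remark 3 then give an explicit bound on the asymptotic variance of Monte Carlo EM averages computed by random scan random walk updates.

# A Proof of Lemma 1

We need three further results. A random vector is *isotropic* if it has mean zero and identity covariance.

* **(F4)** If $p$ is a nonzero polynomial of degree at most two and $Z$ has a log-concave density, then $\Pr(|p(Z)|\le\alpha)\le C\alpha^{1/2}(Ep(Z)^2)^{-1/4}$ for all $\alpha>0$ (Carbery and Wright, 2001).
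* **(F5)** Let $A$ be isotropic and log-concave in $\mathbb R^r$, and let $Y_s=\sqrt s\,A+\xi$ with $\xi$ an independent standard Gaussian. Then $E\operatorname{tr}\{\operatorname{Cov}(A\mid Y_s)^2\}\le C_0r$ for all $s\ge0$, with $C_0$ an absolute constant (Guan, 2024; see also Klartag and Lehec, 2025). This expectation is the derivative in $s$ of $E|E(A\mid Y_s)|^2$, so $E|E(A\mid Y_s)|^2\le C_0rs$.
* **(F6)** An isotropic log-concave density on $\mathbb R^r$ is at most $C^r$ (Klartag and Lehec, 2025).

Let $(A_j,B_j)$ be the canonical pairs. The vectors $(A_j)$ and $(B_j)$ are isotropic, they are jointly log-concave, and $EA_jB_k=\rho_j\mathbf 1\{j=k\}$. Write $\mathbb P$ for their joint law and $\mathbb Q$ for the product of their two laws. Then $D(\mathbb P\,\|\,\mathbb Q)\le K$.

*Part (a).* By (F1), $h(A_1)\ge0$ and
$$h(A_1\mid B_1)\le h(A_1-\rho_1B_1)\le\tfrac12\log\{18(1-\rho_1^2)\}.$$
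Hence $1-\rho_1^2\ge e^{-2K}/18$.

For a set $S$ of indices with $\sigma^2=\sum_{j\in S}\rho_j^2>0$, put
$$W=\sum_{j\in S}c_jA_jB_j,\qquad c_j=\rho_j/\sigma .$$
Then $E_{\mathbb Q}W^2=1$ and $E_{\mathbb P}W=\sigma$. The event $F=\{|W|>2e^K\}$ has $\mathbb Q(F)\le e^{-2K}/4$. The inequality
$$K\ge\mathbb P(F)\log\{1/\mathbb Q(F)\}-\log2$$
then gives $\mathbb P(F)\le1/2$. Applying (F4) under $\mathbb P$ with $\alpha=2e^K$, we get
$$\sigma^2\le E_{\mathbb P}W^2\le Ce^{2K}. \tag{8}$$
Take $S$ to be the set of all indices. Since $\theta_j^2\le\sinh^2\theta_j=\rho_j^2/(1-\rho_j^2)$, part (a) follows.

*Part (b).* By (8), $\rho_j\le Ce^K/\sqrt r$ for $j>r$. It is therefore enough to prove the claim with $\rho_j$ in place of $\theta_j$. Suppose it fails. Then there is a sequence of pairs for which, with $S=\{j:r<j\le N,\ \rho_j>0\}$, the numbers $\sigma$ converge to a finite limit $\sigma_*>\sqrt{2K}$.

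From now on, $A$ and $B$ contain only the coordinates in $S$. By (F3), each has Poincaré constant at most $\gamma=C\log(N+1)$. Put $\epsilon=\max_jc_j=O(r^{-1/2})$, so that $\gamma\epsilon\to0$.

We show that $W$ is asymptotically standard normal under $\mathbb Q$. A related limit theorem for inner products of independent log-concave vectors is due to Jiang et al. (2020). We use Stein kernels, constructed as in Courtade et al. (2019). Until further notice, expectations are under $\mathbb Q$.

The Poincaré inequality gives $|E[A_jf(A)]|\le(\gamma E|\nabla f|^2)^{1/2}$. By the Riesz representation theorem there are functions $\tau_{jk}(A)$ such that, for all smooth Lipschitz $f$,
$$E[A_jf(A)]=\sum_kE[\tau_{jk}\,\partial_kf(A)],\qquad\sum_kE\tau_{jk}^2\le\gamma .$$
Taking $f(A)=A_j$ shows that $E\tau_{jj}=1$.

Let $\phi$ be smooth with $|\phi'|\le1$ and $|\phi''|\le1$. Applying this identity conditionally on $B$ gives
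$$E[W\phi(W)]=E[\phi'(W)\,\Xi],\qquad\Xi=\sum_{j,k}c_jc_k\tau_{jk}(A)B_jB_k .$$
Let $\bar\Xi=E(\Xi\mid A)=\sum_jc_j^2\tau_{jj}$. Then $E\bar\Xi=1$ and $E\bar\Xi^2\le\gamma$. The Poincaré inequality for $B$, applied to the quadratic form $\Xi$, gives
$$E(\Xi-\bar\Xi)^2\le4\gamma\sum_{j,k}c_j^2c_k^2E\tau_{jk}^2\le4\gamma^2\epsilon^2 .$$

Next put $\Phi(a)=E\phi'(\sum_kc_ka_kB_k)$. Then
$$\partial_j\Phi(a)=c_jE\Big[B_j\,\phi''\Big(\sum_kc_ka_kB_k\Big)\Big].$$
The $B_j$ are orthonormal, so Bessel's inequality gives $|\nabla\Phi|\le\epsilon$. Hence $\operatorname{Var}\Phi(A)\le\gamma\epsilon^2$, and
$$|E[\phi'(W)(\bar\Xi-1)]|=|\operatorname{Cov}(\Phi(A),\bar\Xi)|\le\gamma\epsilon .$$
Altogether,
$$|E[W\phi(W)-\phi'(W)]|\le3\gamma\epsilon\to0 .$$
By Stein's characterization, the law of $W$ under $\mathbb Q$ converges to $\mathrm N(0,1)$.

Under $\mathbb P$, the second moments of $W$ are bounded by (8). Along a subsequence its law therefore converges weakly to a law $\nu$ with mean $\sigma_*$. Data processing and the joint lower semicontinuity of relative entropy give $D(\nu\,\|\,\mathrm N(0,1))\le K$. But a law with mean $\sigma_*$ has relative entropy at least $\sigma_*^2/2>K$ with respect to $\mathrm N(0,1)$. This contradiction proves (b).

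*Part (c).* Expectations are now under $\mathbb P$. Let $A$ and $B$ consist of the first $r$ canonical variables. Let $Y_s$ be as in (F5), with $\xi$ independent of $(A,B)$, and put
$$m_s=E(A\mid Y_s),\qquad m_s'=E(A\mid Y_s,B).$$
The identity of Guo et al. (2005) states that $\mathcal I(A;Y_u)=\frac12\int_0^uE|A-m_s|^2ds$. Apply it also conditionally on $B$, and subtract. Since $B$ and $Y_u$ are independent given $A$,
$$K\ge\mathcal I(B;Y_u)=\mathcal I(A;Y_u)-\mathcal I(A;Y_u\mid B)=\frac12\int_0^uE|m_s'-m_s|^2\,ds .$$
By (F5) and $E|B|^2=r$,
$$E\langle m_s'-m_s,B\rangle=\sum_{j\le r}\rho_j-E\langle m_s,B\rangle\ge r\big(\rho_r-\sqrt{C_0s}\big).$$
For $s\le u=\rho_r^2/(4C_0)$, Cauchy-Schwarz now gives $E|m_s'-m_s|^2\ge r\rho_r^2/4$. Hence
$$\rho_r^4\le32C_0K/r .$$

Let $r_0$ be the number of canonical correlations exceeding $1/2$. Then $r_0\le CK$, and $\theta_j\le2\rho_j\le C(K/j)^{1/4}$ for $j>r_0$.

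If $r_0\ge1$, take $r=r_0$. By (F6), $h(A)\ge-Cr_0$. By (F1),
$$h(A\mid B)\le\sum_{j\le r_0}h(A_j-\rho_jB_j)\le Cr_0-\sum_{j\le r_0}\log\cosh\theta_j .$$
Since $h(A)-h(A\mid B)\le K$ and $\theta\le\log\cosh\theta+\log2$, we obtain $\sum_{j\le r_0}\theta_j\le K+Cr_0\le CK$. □

# References

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *The Annals of Applied Probability*, 34. arXiv:2211.08959.

Ascolani, F., Lavenant, H., and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Barthe, F. and Cordero-Erausquin, D. (2013). Invariances in variance estimates. *Proceedings of the London Mathematical Society*, 106:33–64.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131:311–340.

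Bhatia, R. (2003). On the exponential metric increasing property. *Linear Algebra and its Applications*, 375:211–220.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389.

Caputo, P., Menz, G., and Tetali, P. (2015). Approximate tensorization of entropy at high temperature. *Annales de la Faculté des Sciences de Toulouse*, 24:691–716.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248.

Chen, Z. (2023). Combinatorial approach for factorization of variance and entropy in spin systems. arXiv:2307.08212.

Courtade, T. A., Fathi, M., and Pananjady, A. (2019). Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 55:777–790.

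Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51:1261–1282.

Henderson, C. and Menz, G. (2014). Equivalence of a mixing condition and the LSI in spin systems with infinite range interaction. arXiv:1410.3924.

Ibragimov, I. A. and Rozanov, Y. A. (1978). *Gaussian Random Processes*. Springer, New York.

Jiang, H., Lee, Y. T., and Vempala, S. S. (2020). A generalized central limit conjecture for convex bodies. In *Geometric Aspects of Functional Analysis*. Springer.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104:1–19.

Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4.

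Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 35.

Kolmogorov, A. N. and Rozanov, Y. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory of Probability and Its Applications*, 5:204–208.

Kwon, Y., Jones, G., and Qin, Q. (2026). Solidarity of spectral gaps for component-wise Markov chains. arXiv:2604.23229.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30:307–358.

Neath, R. C. and Jones, G. L. (2009). Variable-at-a-time implementations of Metropolis-Hastings. Preprint.

Oswald, P. (1994). On the convergence rate of SOR: a worst case estimate. *Computing*, 52:245–255.

Power, S. (2026). Non-uniform random scans in Gibbs sampling and CAVI. arXiv:2609.00408.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parametrization for the Gibbs sampler. *Journal of the Royal Statistical Society,* Series B, 59:291–317.

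Szegő, G. (1952). On certain Hermitian forms associated with the Fourier series of a positive function. *Communications du Séminaire Mathématique de l'Université de Lund*, Tome Supplémentaire, 228–238.
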